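# Universality of the Local Second-Order Limit Dynamics of ADMM for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a singular Karush–Kuhn–Tucker (KKT) point of a semidefinite program (SDP), the alternating direction method of multipliers (ADMM) drifts along a vector field, the second-order limit map of Kang and Yang. We ask which dynamics this drift can produce. For every polynomial vector field with a compact trapping region, we construct an SDP, a KKT point $\bar Z$, a linear map $\mathcal D$, and an open set of initial points from which the exact iterates satisfy $k\,\mathcal D(Z^{(k)}-\bar Z)=x(\mu\log k)+o(1)$. Here $x$ is a trajectory of the field, and every trajectory in the trapping region occurs. The SDP satisfies both Slater conditions, has a strictly complementary solution, and has line segments as optimal sets. We also prescribe when the angle between consecutive steps has order $1/k$ and when it spikes. Three consequences follow: (i) ADMM can approach its limit along a rescaled Lorenz attractor; (ii) spikes can recur forever, from an open set of initial points; and (iii) on one fixed SDP, the late spikes can spell out any binary sequence.

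## 1 Introduction

Let $\mathbb S$ be a finite product of spaces of real symmetric matrices, viewed as block-diagonal matrices. We study the primal–dual SDPs

$$
\min\{\langle C,X\rangle:\ \mathcal AX=b,\ X\succeq0\},\qquad
\max\{b^{\mathsf T}y:\ \mathcal A^*y+S=C,\ S\succeq0\},\tag{1}
$$

where $X,S\in\mathbb S$ and $\mathcal A$ is surjective. A feasible pair with $\langle X,S\rangle=0$ is a KKT pair. It is *strictly complementary* if $X+S\succ0$.

**ADMM for SDP.** For a fixed penalty $\sigma>0$, ADMM [22] can be written in the single variable $Z=X-\sigma S$ as

$$
Z^{(k+1)}=T(Z^{(k)}),\qquad
T(Z):=Z-\mathcal P\big(\Pi_+(Z)-\widetilde X\big)+\mathcal P^\perp\big(\Pi_+(-Z)-\sigma C\big).\tag{2}
$$

Here $\Pi_+$ projects onto the positive semidefinite cone, $\mathcal P$ projects onto the range of $\mathcal A^*$, $\mathcal P^\perp=\mathrm{Id}-\mathcal P$, and $\mathcal A\widetilde X=b$. The map $T$ is a Douglas–Rachford operator, so it is firmly nonexpansive [3]. Its fixed points, which we call KKT points, correspond to KKT pairs. The nonsingular ones correspond to strictly complementary pairs. We write $\Delta Z^{(k)}:=Z^{(k+1)}-Z^{(k)}$, and $\angle_k$ for the angle between $\Delta Z^{(k)}$ and $\Delta Z^{(k+1)}$.

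**The limit map.** Kang and Yang [12] expand (2) around a KKT point $\bar Z$:

$$
T\big(\bar Z+tH+\tfrac{t^2}2B\big)=\bar Z+tH^++\tfrac{t^2}2B^++o(t^2),\qquad t\downarrow0 .
$$

The directions with $H^+=H$ form a cone $\mathcal C(\bar Z)$. For such an $H$, the increments of the iteration $B\mapsto B^+$ converge, and their limit $\phi(\bar Z;H)$ is the *second-order limit map*. They propose $\Delta Z\approx\frac12\phi(\bar Z;Z-\bar Z)$ as a model of slow convergence.

### 1.1 What Can the Limit Dynamics Do?

The analysis in [12] starts from an SDP and derives properties of $\phi$. We ask the inverse question.

> Which dynamical systems occur inside the limit dynamics of some SDP, and does ADMM really follow them?

One might expect few possibilities, since $T$ never separates two orbits and every orbit converges. Moreover, in the experiments of [12], consecutive steps are almost parallel except at isolated spikes of $\angle_k$. This suggests a path that straightens out after finitely many corners.

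### 1.2 Contributions

We show that every polynomial flow with a trapping region occurs.

**A prescribed limit map.** Take a homogeneous quadratic vector field whose component along some fixed vector is a positive definite form. We realize it as a restriction of a limit map, on a cone where its Jacobian is negative definite (Theorem 1).

**Universality of the exact iteration.** Given $\dot x=F(x)$, we construct one SDP on which

$$
k\,\mathcal D\big(Z^{(k)}-\bar Z\big)=x(\mu\log k)+O(k^{-\nu})
$$

holds on an open set of initial points, with fixed $\mu,\nu>0$ (Theorem 2). The orbit follows a single exact trajectory of $F$ for all time, even if $F$ is chaotic. After adjusting $b$ and $C$, any chosen trajectory is obtained from $Z^{(0)}=0$.

**Prescribed spikes.** A polynomial $g$ can be chosen together with $F$. The angle $\angle_k$ has exact order $1/k$ while $g(x(\mu\log k))$ is away from zero. It exceeds a fixed positive constant whenever $g$ crosses zero downward with a prescribed margin (Theorem 3).

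### 1.3 Limitations

The SDPs are specially constructed, and we make no claim about typical data. The rate $\mu$ and the guaranteed spike height are small, and the results are asymptotic. Openness refers to the block-diagonal space $\mathbb S$. The same orbits occur when the problem is written with a single block, as in [12], but we do not prove openness in that larger space.

### 1.4 Notation

Norms are Euclidean or Frobenius, and $\mathbb C$ is identified with $\mathbb R^2$. We write $\mathbb S^N$ for the symmetric $N\times N$ matrices, $\Pi_{\mathcal U}$ for the orthogonal projector onto a subspace $\mathcal U$, and $e_j$ for a coordinate vector. Further, $\operatorname{sym}A:=\frac12(A+A^{\mathsf T})$ and $t^-:=\max\{-t,0\}$. The relation $a_k\asymp b_k$ means that $a_k/b_k$ eventually lies between two positive constants.

### 1.5 Outline

After related work in §2, we prescribe the limit map in §3 and embed a flow in it in §4. We pass to the exact iterates in §5 and study the angles in §6. Three examples are given in §7, followed by open questions in §8 and a conclusion in §9.

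## 2 Related Work

**Local behavior of splitting methods for SDP.** ADMM converges linearly under error bounds [9] and when its limit is strictly complementary [11]. Related local results for the primal–dual hybrid gradient method and for conic programs appear in [10, 7]. The modified method of [8] selects a strictly complementary limit. Under partial smoothness and a nondegeneracy condition, Poon and Liang [17] identify straight lines and spirals as eventual shapes of ADMM trajectories. Our orbits converge to a singular KKT point, where these local results do not apply.

**Slow regions.** The closest work is [12], which introduces $\phi$ and explains small angles and spikes within the limit model. Its authors leave the relation between that model and the exact iteration open. Their later paper [13] constructs slow regions by perturbing the problem data. Neither paper determines which long-time behaviors are possible.

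**Universality and counterexamples.** Universality theorems are known for competitive systems [19], the Euler equations [20], and learning in matrix games [1]. In contrast to those systems, ours is nonexpansive and globally convergent. Secants of convergent analytic gradient trajectories have a limit [15], whereas smooth convex functions built by interpolation can violate this [5]. Our examples are linear conic programs, so $T$ is semialgebraic.

**Borrowed tools.** We use quadratic lifting by monomials [14], a doubling of variables in the spirit of Bateman [2], the mean-field oscillator of [16], and the idea of stabilization by rotation [6]. The shadowing argument in §5.2 is standard for asymptotic pseudotrajectories [4]. The versions needed here are proved below.

## 3 Prescribing the Limit Map

In §3.1 we put a quadratic vector field into saddle form. In §3.2 we build an SDP from it, and in §3.3 we compute the ADMM update.

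### 3.1 A Cubic Saddle Function

Let $R:\mathbb R^N\to\mathbb R^N$ be homogeneous quadratic, let $a\in\mathbb R^N$, and label one coordinate $h$. We call $(R,a)$ *admissible* if $a_h>0$ and the quadratic form $\psi(Y):=\langle a,R(Y)\rangle$ is positive definite. Fix such a pair. For $u=(u_0,Y)\in\mathbb R^{1+N}$, put

$$
\varpi u:=Y-u_0a,\qquad u_{\mathsf{sc}}:=(1,a),\qquad
Q(u):=\big(0,R(\varpi u)\big)-u_0\,\varpi^{\mathsf T}\nabla\psi(\varpi u).\tag{3}
$$

Then $u_{\mathsf{sc}}$ spans $\ker\varpi$, and $Q(0,Y)=(0,R(Y))$. The first component of $Q(u)$ is $u_0\langle a,\nabla\psi(\varpi u)\rangle$.

**Lemma 1 (Saddle form).** *There is a linear map $W:\mathbb R^{1+N}\to\mathbb S^N$ such that*

$$
(\varpi\xi)^{\mathsf T}W(u)\,\varpi\xi=-\tfrac12\langle\xi,DQ(u)\xi\rangle,\qquad
W(u_{\mathsf{sc}})\succ0,\qquad W(0,Y)=-\tfrac12\operatorname{sym}DR(Y).
$$

*Let $\mathcal L(\xi,\eta):=(\varpi\xi)^{\mathsf T}W(\eta)\varpi\xi-(\varpi\eta)^{\mathsf T}W(\xi)\varpi\eta$. Under $\xi=u-w$, $\eta=u+w$, the system $\dot\xi=-\nabla_\xi\mathcal L$, $\dot\eta=\nabla_\eta\mathcal L$ becomes*

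$$
\dot u=Q(u)-Q(w)-DQ(w)^{\mathsf T}w,\qquad \dot w=DQ(u)^{\mathsf T}w.\tag{4}
$$

*Proof.* From (3),

$$
\langle u_{\mathsf{sc}},Q(u)\rangle=\psi(\varpi u),\qquad
Q(u+tu_{\mathsf{sc}})=Q(u)-t\,\varpi^{\mathsf T}\nabla\psi(\varpi u).
$$

Differentiating gives $DQ(u)^{\mathsf T}u_{\mathsf{sc}}=\varpi^{\mathsf T}\nabla\psi(\varpi u)=-DQ(u)u_{\mathsf{sc}}$. Thus $\operatorname{sym}DQ(u)$ annihilates $\ker\varpi$, and $W$ is well defined. Taking $u_0=\xi_0=0$ gives the formula for $W(0,Y)$. Since $DQ(u_{\mathsf{sc}})\xi=DQ(\xi)u_{\mathsf{sc}}$, the quadratic form of $W(u_{\mathsf{sc}})$ is $\psi$.

By polarization, $DQ(\eta)\xi=DQ(\xi)\eta=2(Q(u)-Q(w))$. Hence $\mathcal L=2\langle w,Q(u)-Q(w)\rangle$. The system reads $\dot u=\frac12\nabla_w\mathcal L$, $\dot w=\frac12\nabla_u\mathcal L$, which is (4). ∎

### 3.2 SDP Data

For a sufficiently large $\Lambda>0$, there is an invertible square matrix $\Gamma$ with

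$$
2|\varpi\xi|^2+\|W(\xi)\|^2+\tfrac\Lambda2\xi_h^2+2|\Gamma\xi|^2=\Lambda|\xi|^2\qquad(\xi\in\mathbb R^{1+N}).
$$

Let $\mathbb S_0:=\mathbb S^{1+N}\times\mathbb R\times\mathbb R^{2N+2}$. We call its factors the *main block*, the *wall*, and the *padding*; the last two consist of $1\times1$ blocks. Set $\mathbb S:=\mathbb S_0\times\mathbb S_0$ and

$$
\bar Z_0:=\left(\begin{bmatrix}1&0\\0&0_{N\times N}\end{bmatrix},\,0,\,\mathbf 1\right),\qquad \bar Z:=(\bar Z_0,-\bar Z_0),
$$

$$
J(\xi,\eta):=\Lambda\left(\begin{bmatrix}0&(\varpi\xi)^{\mathsf T}\\ \varpi\xi&-W(\eta)\end{bmatrix},\ \sqrt{\Lambda/2}\;\xi_h,\ (\Gamma\xi,-\Gamma\xi)\right),\qquad
\iota(\xi,\eta):=\big(J(\xi,\eta),-J(\eta,\xi)\big).
$$

Then $\|\iota(\xi,\eta)\|^2=\Lambda^3(|\xi|^2+|\eta|^2)$. Let $\Pi_\iota$ project onto the range of $\iota$, and define $(\xi(H),\eta(H)):=\Lambda^{-3}\iota^*H$, so that $\Pi_\iota H=\iota(\xi(H),\eta(H))$.

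Let $\mathcal M_0\subset\mathbb S_0$ consist of the elements whose main block has zero lower right $N\times N$ corner. Put $\mathcal M:=\mathcal M_0\times\mathcal M_0^\perp$. Then

$$
\mathcal U:=\iota(\mathbb R^{1+N},0)\subset\mathcal M,\qquad \mathcal V:=\iota(0,\mathbb R^{1+N})\subset\mathcal M^\perp .
$$

The SDP is given by any surjective $\mathcal A$, together with $b$ and $C$, such that

$$
\ker\mathcal A=\mathcal U\oplus(\mathcal M^\perp\cap\mathcal V^\perp),\qquad b=\mathcal A\Pi_+(\bar Z),\qquad C=\sigma^{-1}\Pi_+(-\bar Z).\tag{5}
$$

By construction, $\bar Z$ is a KKT point and $\mathcal P=\Pi_{\mathcal M}-\Pi_{\mathcal U}+\Pi_{\mathcal V}$.

### 3.3 The ADMM Update and Its Limit Map

Write $H=(H^{\mathsf P},-H^{\mathsf D})\in\mathbb S$, and from now on let $H^+:=T(\bar Z+H)-\bar Z$. We call $H$ *regular* if $\|H\|<1/4$ and the main blocks of $H^{\mathsf P}$ and $H^{\mathsf D}$ have negative definite lower right corners. With $\lambda:=\sqrt{\Lambda^3/2}$, define the *push*

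$$
p^{\mathsf P}(H):=(\text{wall entry of }H^{\mathsf P})^-/(2\lambda),
$$

and define $p^{\mathsf D}(H)$ likewise.

**Lemma 2 (Exact update).** *There are constant $B^{\mathsf P},B^{\mathsf D}\in\mathbb S$ and analytic maps $\mathcal G,f^{\mathsf P},f^{\mathsf D}$ on $\{\|H\|<1/4\}$, each $O(\|H\|^2)$, such that for regular $H$,*

$$
H^+=\Pi_\iota H+\mathcal G(H)+p^{\mathsf P}(H)B^{\mathsf P}+p^{\mathsf D}(H)B^{\mathsf D},\tag{6}
$$

$$
\xi(H^+)=\xi(H)+f^{\mathsf P}(H)+p^{\mathsf P}(H)e_h,\qquad
p^{\mathsf P}(H^+)=\tfrac12\big(\xi_h(H)+2f^{\mathsf P}_h(H)\big)^-.\tag{7}
$$

*Equation (7) also holds with $(\xi,\mathsf P)$ replaced by $(\eta,\mathsf D)$. At $H=\iota(\xi,\eta)$, the quadratic Taylor terms of $f^{\mathsf P}$ and $f^{\mathsf D}$ equal $-\nabla_\xi\mathcal L$ and $\nabla_\eta\mathcal L$.*

*Proof.* Put $E(H):=\Pi_+(\bar Z+H)-\Pi_+(\bar Z)-\Pi_{\mathcal M}H$. Substituting (5) into (2) gives, for every $H$,

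$$
H^+=\Pi_\iota H+\big(2\Pi_{\mathcal U}-2\Pi_{\mathcal V}+\Pi_{\mathcal M^\perp}-\Pi_{\mathcal M}\big)E(H).\tag{8}
$$

Since $\Pi_+(-Z)=\Pi_+(Z)-Z$, we have $E(H)=(E_0(H^{\mathsf P}),E_0(H^{\mathsf D}))$, where $E_0(B):=\Pi_+(\bar Z_0+B)-\bar Z_0-\Pi_{\mathcal M_0}B$.

(i) *Computation of $E_0$.* It vanishes on the padding and sends a wall entry $t$ to $t^-$. On the main block, $\bar Z_0+B$ has a simple eigenvalue $\omega=1+B_{11}+|B_{21}|^2+O(\|B\|^3)$, with eigenvector $(1,(\omega I-B_{22})^{-1}B_{21})$. If $B_{22}\prec0$, all other eigenvalues are negative by interlacing. The projection is then $\omega$ times the eigenprojector, which is analytic in $B$. Expanding it shows that the main block of $E_0(B)$ is

$$
\begin{bmatrix}0&B_{21}^{\mathsf T}B_{22}\\ B_{22}B_{21}&B_{21}B_{21}^{\mathsf T}\end{bmatrix}+O(\|B\|^3),\tag{9}
$$

in agreement with [12, Theorem 2]. Hence $E=E_{\mathrm{an}}+2\lambda(p^{\mathsf P}I^{\mathsf P}+p^{\mathsf D}I^{\mathsf D})$ at regular points. Here $I^{\mathsf P},I^{\mathsf D}$ are the unit vectors of the walls, and $E_{\mathrm{an}}$ is analytic and supported on the main blocks. With (8), this proves (6).

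(ii) *Coordinates.* Put $f^{\mathsf P}:=\xi(E_{\mathrm{an}})$ and $f^{\mathsf D}:=-\eta(E_{\mathrm{an}})$. By (8), $\xi(H^+)=\xi(H)+\xi(E)$ and $\eta(H^+)=\eta(H)-\eta(E)$. Also, $\xi(I^{\mathsf P})=-\eta(I^{\mathsf D})=e_h/(2\lambda)$ and $\xi(I^{\mathsf D})=\eta(I^{\mathsf P})=0$. This gives the first identity of (7). By (8), the first wall entry of $H^+$ is

$$
\lambda\xi_h+2\lambda(f_h^{\mathsf P}+p^{\mathsf P})-2\lambda p^{\mathsf P}=\lambda(\xi_h+2f_h^{\mathsf P}).
$$

Similarly, its second wall entry is $-\lambda(\eta_h+2f^{\mathsf D}_h)$. This gives the second identity.

(iii) *Quadratic terms.* By (9), the inner product of $\iota(\xi',0)$ with the quadratic term of $E_{\mathrm{an}}$ at $\iota(\xi,\eta)$ is

$$
\Lambda^3\big[-2(\varpi\xi')^{\mathsf T}W(\eta)\varpi\xi+(\varpi\eta)^{\mathsf T}W(\xi')\varpi\eta\big]=-\Lambda^3\langle\xi',\nabla_\xi\mathcal L\rangle .
$$

Its inner product with $\iota(0,\eta')$ is likewise $-\Lambda^3\langle\eta',\nabla_\eta\mathcal L\rangle$. ∎

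**Theorem 1 (Prescribed limit map).** *The SDP (5) has a strictly complementary solution and satisfies both Slater conditions. Its optimal sets for $X$ and for $S$ are line segments. If $W(\xi),W(\eta)\succ0$ and $\xi_h,\eta_h>0$, then $\iota(\xi,\eta)\in\mathcal C(\bar Z)$ and*

$$
\tfrac12\phi\big(\bar Z;\iota(\xi,\eta)\big)=\iota(-\nabla_\xi\mathcal L,\nabla_\eta\mathcal L).
$$

*In particular, on $\xi=\eta=(0,Y)$ the field $\frac12\phi$ is $R(Y)$ whenever $\operatorname{sym}DR(Y)\prec0$ and $Y_h>0$.*

*Proof.* (i) Let $H=t\,\iota(u_{\mathsf{sc}},u_{\mathsf{sc}})$ with $t>0$ small. Since $\varpi u_{\mathsf{sc}}=0$, $W(u_{\mathsf{sc}})\succ0$ and $a_h>0$, the matrix $\bar Z+H$ is nonsingular and $E(H)=0$. By (8) it is a fixed point, so it gives a strictly complementary pair $(X_{\mathsf{sc}},S_{\mathsf{sc}})$.

(ii) An optimal $X$ is supported on $\ker S_{\mathsf{sc}}$. Hence $X-\Pi_+(\bar Z)$ lies in $\mathcal M\cap\ker\mathcal A=\mathcal U$, and it equals $\iota(\xi,0)$ with $\varpi\xi=0$. So the primal optimal set lies on a line, and the padding bounds it.

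(iii) The projector $I_0$ onto $\ker X_{\mathsf{sc}}$ belongs to $\mathcal M^\perp$. Since $\Gamma$ is invertible, some $B$ supported on the second padding satisfies $I_0+B\perp\mathcal V$. The all-ones vector of that padding is orthogonal to $\mathcal V$, so we may take $B\succeq0$. Then $X_{\mathsf{sc}}+I_0+B$ is feasible and positive definite. The dual versions of (ii) and (iii) follow by exchanging the two halves.

(iv) Let $H=\iota(\xi,\eta)$ be as stated, and let $B\in\mathbb S$. For small $t$, the point $tH+\frac{t^2}2B$ is regular and has zero pushes. By (6), $H\in\mathcal C(\bar Z)$, and the second-order iteration is $B\mapsto\Pi_\iota B+2\mathcal G_2(H)$, where $\mathcal G_2$ is the quadratic term of $\mathcal G$. From the second step on, its increments equal $2\Pi_\iota\mathcal G_2(H)$. Lemma 2 identifies this vector. ∎

### 3.4 Discussion: The Transposed Jacobian

The field $R$ lives on the diagonal $w=0$. To obtain an open set of initial points, we need the diagonal to attract. By (4), deviations from it evolve under the *transposed* Jacobian, which has the same eigenvalues as the Jacobian. A direct embedding would therefore copy each unstable equilibrium of the simulated flow into an instability off the diagonal. We avoid this by storing the state in a rotating frame. Transposition reverses the rotation, and the mismatch damps $w$.

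## 4 Embedding a Polynomial Flow

We build the rotating system in §4.1 and turn it into an admissible pair in §4.2.

**Assumption 1.** $F$ is a polynomial vector field on $\mathbb R^d$. The set $K=\{\Psi\le0\}$ is nonempty and compact, where $\Psi\in C^2(\mathbb R^d)$ and $\langle\nabla\Psi,F\rangle<0$ on $\{\Psi=0\}$. A polynomial $g$ and a margin $\gamma>0$ are given.

A *trajectory* is a solution $x:[\tau_0,\infty)\to K$ of $\dot x=F(x)$, for some $\tau_0$. Put $\dot g:=\langle\nabla g,F\rangle$, and let $q\ge1$ bound the degrees of $F$, $g$ and $\dot g$.

### 4.1 A Rotating Quadratic Lift

Introduce a real variable $m_\alpha$ for each multi-index with $1\le|\alpha|\le q$, and identify $x_j=m_{e_j}$. For a polynomial $P$ of degree at most $q$, let $\widehat P(m)$ be the affine function obtained by replacing each $x^\alpha$ by $m_\alpha$. For $|\alpha|\ge2$, fix $j=j(\alpha)$ with $\alpha_j\ge1$.

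Let $v=(\zeta,r,z,m)$ with $\zeta\in\mathbb C$, $r\in\mathbb R$ and $z\in\mathbb C^d$. For $\beta\ge0$, define a field $v'=G(v)$ of degree two by

$$
\begin{aligned}
\zeta'&=(\mathrm i-r)\zeta,\qquad r'=\tfrac12(|\zeta|^2-1)-r,\\
z'&=(\mathrm i-1)z+\zeta\,\big(x+\beta\widehat F(m)\big),\\
x'&=\operatorname{Re}(\bar\zeta z)-x+\beta\widehat F(m),\\
m_\alpha'&=x_j\,m_{\alpha-e_j}-m_\alpha+\beta\sum_{l:\,\alpha_l\ge1}\alpha_l\,m_{\alpha-e_l}\widehat F_l(m)\qquad(|\alpha|\ge2).
\end{aligned}\tag{10}
$$

It commutes with the rotations $O_\theta v:=(e^{\mathrm i\theta}\zeta,r,e^{\mathrm i\theta}z,m)$, whose generator we denote by $\Omega$. On $\{\zeta\ne0\}$, use the coordinates $\theta=\arg\zeta$, $x$, and

$$
n:=\big(|\zeta|-1,\ r,\ e^{-\mathrm i\theta}z-x,\ (m_\alpha-x^\alpha)_{|\alpha|\ge2}\big).
$$

Write $v(\theta,x)$ for the point with $n=0$. Substitution in (10) shows that on $\{n=0\}$,

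$$
\theta'=1,\qquad x'=\beta F(x),\qquad n'=0 .
$$

Hence $n'=A_1(x)n+O(|n|^2)$ for some matrix $A_1(x)$. Along $\{n=0\}$, the transposed equation $w'=DG(v)^{\mathsf T}w$ becomes $\widetilde w'=A_2(x)\widetilde w$ for $\widetilde w=O_{-\theta}w$, where

$$
A_2(x):=DG(v(0,x))^{\mathsf T}-\Omega .
$$

**Lemma 3 (Normal and transposed stability).** *There are $\varrho>0$, $\kappa\in(0,\frac14]$ and positive definite quadratic forms $V_1,V_2$, depending only on $d$ and $q$, with the following property. For every $F$, all sufficiently small $\beta$, and all $|x|\le\varrho$, we have $|v(\theta,x)|^2\le2$ and*

$$
\langle\nabla V_j(y),A_j(x)y\rangle\le-8\kappa V_j(y)\qquad\text{for all }y,\quad j=1,2.
$$

*Proof.* We first show that all eigenvalues of $A_1(0)$ and $A_2(0)$ have negative real part when $\beta=0$. Writing $n=(\rho,r,n_z,(n_\alpha))$, the system with matrix $A_1(0)$ is

$$
\rho'=-r,\qquad r'=\rho-r,\qquad n_z'=-n_z-\operatorname{Re}n_z,\qquad n_\alpha'=-n_\alpha .
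$$

Its eigenvalues are $(-1\pm\mathrm i\sqrt3)/2$, $-1$ and $-2$. The system with matrix $A_2(0)$ splits into $w_\alpha'=-w_\alpha$ for $|\alpha|\ge2$ and

$$
\begin{cases}w_\zeta'=-2\mathrm iw_\zeta+w_r,\\ w_r'=-\operatorname{Re}w_\zeta-w_r,\end{cases}
\qquad
\begin{cases}w_z'=-(1+2\mathrm i)w_z+w_x,\\ w_x'=\operatorname{Re}w_z-w_x.\end{cases}
$$

The first subsystem has characteristic polynomial $t^3+t^2+5t+4$, which is stable by the Routh–Hurwitz criterion. The second has eigenvalues $-1$ and $-1\pm\mathrm i\sqrt3$.

Take strict quadratic Lyapunov functions $V_1,V_2$ for these two matrices. At $\beta=0$ the field $G$ does not involve $F$, so continuity in $x$ gives $\varrho$ and $\kappa$, with strict inequality for $y\ne0$. Continuity in $\beta$ completes the proof. ∎

### 4.2 An Attracting Set for the Rescaled Limit Dynamics

After a dilation of $\mathbb R^d$, we may assume $K\subset\{|x|\le\varrho\}$. Dividing $g$ and $\gamma$ by a common constant, we may assume $|g|\le1$ on $K$ and $\gamma\le1$. Let $\Phi$ be the flow of a smooth compactly supported field that equals $F$ near $K$, and let $L$ be the Lipschitz constant of that field. Fix $\beta>0$ so small that Lemma 3 applies and

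$$
\beta L\le\kappa/2,\qquad \beta\log(16/\gamma)\max_K|\dot g|\le\gamma/8 .\tag{11}
$$

Put $g_\beta:=g+\beta\dot g$, so that $|g_\beta-g|\le\gamma/8$ on $K$.

Let $Y=(c,v,h,s)\in\mathbb R^N$, where $c,h,s$ are scalars and $N=2d+5+\binom{d+q}{q}$. For $\epsilon>0$, define $a:=\epsilon e_h-e_s$ and

$$
\begin{aligned}
R_c&=-c^2,& R_v&=-cv+\epsilon c^2G(v/c),\\
R_h&=-ch+\epsilon c^2\big(\widehat g_\beta(m/c)-h/c\big),& R_s&=-s^2-\epsilon(c^2+|v|^2+h^2).
\end{aligned}\tag{12}
$$

These are homogeneous quadratic polynomials. The coordinate $c$ is a clock, $h$ will produce the spikes, and $s$ makes the pair admissible. Set $\mu:=\epsilon\beta$ and $\nu:=\epsilon\kappa$.

Multiplying solutions of (4) by the time $t$, and using $\log t$ as the new time, gives $\Xi'=\mathcal F(\Xi)$ for $\Xi=(u,w)$, where

$$
\mathcal F(u,w):=\big(u+Q(u)-Q(w)-DQ(w)^{\mathsf T}w,\ \ w+DQ(u)^{\mathsf T}w\big).
$$

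Define the *defect*

$$
\mathbf d:=(u_0,\ c-1,\ n,\ w_s,\ w_h,\ O_{-\theta}w_v,\ w_c,\ w_0).
$$

Then $(\theta,x,h,s,\mathbf d)$ are coordinates on $\{\zeta\neq0\}$. The manifold $\{\mathbf d=0\}$ is invariant, and on it

$$
\theta'=\epsilon,\qquad x'=\mu F(x),\qquad h'=\epsilon\,(g_\beta(x)-h),\qquad s'=s-s^2-\epsilon(1+|v|^2+h^2).\tag{13}
$$

Let $\Sigma$ be its compact subset on which $x\in K$, $0\le h\le2$ and $\frac34\le s\le\frac54$.

**Lemma 4 (Attraction).** *For sufficiently small $\epsilon\le\frac14$:*

1. *$(R,a)$ is admissible, and $W(u)\succ0$ on $\Sigma$.*
2. *On $\Sigma$, we have $s'>0$ at $s=\frac34$, $s'<0$ at $s=\frac54$, and $h'<0$ at $h=2$.*
3. *There is a positive definite quadratic form $V$ in $\mathbf d$ with $\langle\nabla V,\mathcal F\rangle\le-4\nu V$ near $\Sigma$. It involves $w_h$ only through a positive multiple of $w_h^2$.*

*Proof.* (1) We have $\psi=s^2+\epsilon(c^2+|v|^2+h^2-ch)+\epsilon^2\psi_1(c,v,h)$ for a fixed quadratic form $\psi_1$. So $\psi$ is positive definite for small $\epsilon$. At $\epsilon=0$ and $c=1$,

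$$
\langle\xi,DR(Y)\xi\rangle=-2s\xi_s^2-2\xi_c^2-\xi_c\langle(v,h),(\xi_v,\xi_h)\rangle-|(\xi_v,\xi_h)|^2 .
$$

This is negative definite on $\Sigma$, because $|(v,h)|^2\le6<8$. By compactness the same holds for small $\epsilon$, and Lemma 1 gives $W(u)\succ0$.

(2) This follows from (13) and $|g_\beta|\le9/8$.

(3) By invariance, $\mathbf d'=A(\Xi)\mathbf d$ for a smooth matrix function $A$. At $u_0=0$, the matrix $DQ(u)$ is block lower triangular in the order $(u_0,c,v,h,s)$. Also, $w$ enters $u'$ only quadratically. Hence on $\Sigma$ the matrix $A$ is block lower triangular in the order used to list $\mathbf d$. Its diagonal blocks are

$$
1+\langle a,\nabla\psi\rangle,\quad -1,\quad \epsilon A_1(x),\quad 1-2s,\quad -\epsilon,\quad \epsilon A_2(x),\quad -1,\quad 1+\langle a,\nabla\psi\rangle .
$$

Since $\langle a,\nabla\psi\rangle=-2s+O(\epsilon)$, every scalar block is at most $-\epsilon$.

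Let $U_j$ be the square of the $j$th component of $\mathbf d$ for the scalar blocks, and $V_1$ or $V_2$ of that component for the matrix blocks. The diagonal block contributes at most $-8\nu U_j$ to $U_j'$. For $V:=\sum_{j=1}^8\omega^{2j}U_j$, the off-diagonal blocks contribute $O(\omega)V$ as $\omega\downarrow0$. So for small $\omega$, the matrices $A(\Xi)$ with $\Xi\in\Sigma$ decrease $V$ at rate at least $6\nu$. Continuity of $A$ gives the rate $4\nu$ near $\Sigma$. ∎

We fix such an $\epsilon$, and with it the SDP (5). It has two blocks of order $N+1$ and $4N+6$ scalar blocks.

## 5 From the Limit Dynamics to ADMM

**Theorem 2 (Universality).** *Under Assumption 1, fix $\sigma>0$ and consider the SDP of §4.2, which has the properties in Theorem 1. There are a linear map $\mathcal D:\mathbb S\to\mathbb R^d$ and a nonempty open set $\mathcal O\subset\mathbb S$ such that:*

1. *For every $Z^{(0)}\in\mathcal O$, we have $\|Z^{(k)}-\bar Z\|\asymp k^{-1}$ and $\|\Delta Z^{(k)}\|\asymp k^{-2}$, and some trajectory $x$ satisfies*

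$$
\begin{aligned}
k\,\mathcal D(Z^{(k)}-\bar Z)&=x(\mu\log k)+O(k^{-\nu}),\\
k^2\,\mathcal D\,\Delta Z^{(k)}&=(\mu F-\mathrm{Id})\big(x(\mu\log k)\big)+O(k^{-\nu}).
\end{aligned}\tag{14}
$$

2. *Every trajectory satisfies (14) for some $Z^{(0)}\in\mathcal O$.*
3. *For any given trajectory, $b$, $C$ and $\bar Z$ can be adjusted so that (14) holds with $Z^{(0)}=0$.*

In §5.1 we trap the rescaled iterates near $\Sigma$. In §5.2 we extract the trajectory.

### 5.1 Trapping the Iterates

It is convenient to start counting at a large integer $k_0$, so we write $H_k:=Z^{(k-k_0)}-\bar Z$. Define the linear map $\mathbf u(H):=\frac12(\xi(H)+\eta(H))$ and the rescaled state

$$
\Xi_k=(u_k,w_k):=\Big(k\,\mathbf u(H_k),\ \tfrac k2\big(\eta(H_k)-\xi(H_k)\big)\Big).
$$

We denote components of $u_k$ by $x_k,h_k,s_k$, and so on. For the two walls, put $\ell_k^{\mathsf P}:=\xi_h(H_k)$ and $\ell^{\mathsf D}_k:=\eta_h(H_k)$. A statement about $\ell_k$, $p_k:=p(H_k)$ and $f_k:=f_h(H_k)$ without a superscript applies to both walls. At regular points, (7) gives

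$$
\ell_{k+1}=\ell_k+f_k+p_k,\qquad p_{k+1}=\tfrac12(\ell_k+2f_k)^-.\tag{15}
$$

Let $\chi_k:=k_0^{-1/4}(k_0/k)^\nu$, and note that $\chi_k\ge k^{-1/4}$. Consider the conditions

- **(a)** $\zeta_k\ne0$, $\ V(\Xi_k)\le\chi_k^2$, $\ \Psi(x_k)\le0$, $\ h_k\le2$, and $\frac34\le s_k\le\frac54$;
- **(b)** $k^2\ell_k\ge-5C_1$, $\ k^2(\ell_k+2p_k)\ge-2C_1$, $\ k^2p_k\le4C_1$, and $k^2\ell_k\le6C_1$ if $p_k>0$;
- **(c)** $\|H_k-\Pi_\iota H_k\|\le C_2k^{-2}$.

**Lemma 5 (Invariance).** *There are $C_1,C_2>0$ such that, for all large $k_0$, if (a)–(c) hold at $k_0$ then they hold at every $k\ge k_0$. Every $H_k$ is then regular, and*

$$
\Xi_{k+1}=\Xi_k+\tfrac1k\mathcal F(\Xi_k)+\tfrac k2\big((p_k^{\mathsf P}+p_k^{\mathsf D})e_h,\ (p_k^{\mathsf D}-p_k^{\mathsf P})e_h\big)+O(k^{-2}).\tag{16}
$$

*The implied constant is independent of $k_0$ and of the orbit.*

*Proof.* Let $C_0-1$ bound $\|\iota(u-w,u+w)\|$ within distance $1$ of $\Sigma$. Choose $C_1$ so that $|f^{\mathsf P}(H)|,|f^{\mathsf D}(H)|\le C_1k^{-2}$ whenever $\|H\|\le C_0/k$ and $k$ is large. The constant $C_2$ is chosen in step (ii) from $C_0$ and $C_1$, and $k_0$ is chosen last.

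Assume (a)–(c) at $k$. Since $h_k=\frac k2(\ell_k^{\mathsf P}+\ell_k^{\mathsf D})\ge-5C_1/k$, the point $\Xi_k$ is within $O(k_0^{-1/4})$ of $\Sigma$. Hence $\|H_k\|\le C_0/k$. The two lower right corners equal $-\frac\Lambda kW(u_k\pm w_k)+O(k^{-2})$, so $H_k$ is regular by Lemma 4(1). By (c), replacing $f^{\mathsf P}(H_k)$ and $f^{\mathsf D}(H_k)$ by their quadratic terms at $\Pi_\iota H_k$ costs $O(k^{-3})$. Multiplying (7) by $k+1$ and using (4) gives (16). In particular, $\Xi_{k+1}-\Xi_k=O(1/k)$.

(i) *Condition (b).* By (15),

$$
\ell_{k+1}=\tfrac12\ell_k+\tfrac12(\ell_k+2p_k)+f_k,\qquad \ell_{k+1}+2p_{k+1}\ge-f_k .\tag{17}
$$

Thus $k^2\ell_{k+1}\ge-\frac92C_1$ and $k^2(\ell_{k+1}+2p_{k+1})\ge-C_1$. Also $k^2p_{k+1}\le\frac72C_1$. If $p_{k+1}>0$, then $\ell_k+f_k<-f_k$, so $k^2\ell_{k+1}\le5C_1$. These four bounds imply (b) at $k+1$.

(ii) *Condition (c).* By (6), $H_{k+1}-\Pi_\iota H_{k+1}=O(k^{-2})$, with a constant determined by $C_0$ and $C_1$. This fixes $C_2$.

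(iii) *The bound on $V$.* The function $V$ does not depend on $h$. By Lemma 4(3), the first-order effect of the pushes on $V$ is a fixed positive multiple of

$$
k^2(\ell_k^{\mathsf D}-\ell_k^{\mathsf P})(p_k^{\mathsf D}-p_k^{\mathsf P})\le11C_1(p_k^{\mathsf P}+p_k^{\mathsf D})=O(k^{-2}),
$$

where we used (b). Taylor's formula and (16) now give

$$
V(\Xi_{k+1})\le(1-4\nu/k)\chi_k^2+O(k^{-2})\le(1-2\nu/k)\chi_k^2\le\chi_{k+1}^2 .
$$

(iv) *The other inequalities in (a).* A step of size $O(1/k)$ can violate one of them only if it is nearly active. In that case $\mathcal F$ points inward by a fixed margin, by Assumption 1, (13) and Lemma 4(2). The pushes do not move $x$ or $s$. They vanish when $h_k$ is near $2$, by (b) and $k\ell_k=h_k+O(\chi_k)$. So (16) preserves each inequality. ∎

### 5.2 Proof of Theorem 2

For each large $k_0$, consider the points $H_{k_0}$ at which (a) and (c) hold strictly, both $\ell_{k_0}$ are positive, and the wall entries of $H^{\mathsf P}_{k_0}$ and $H^{\mathsf D}_{k_0}$ are positive. They form an open set on which (b) also holds. This set contains

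$$
H[x]:=k_0^{-1}\iota(u,u),\qquad u=(u_0,c,v,h,s)=(0,1,v(0,x),1,1),
$$

whenever $\Psi(x)<0$. Let $\mathcal O$ be $\bar Z$ plus the union of these sets. Let $\mathcal D$ be the $x$-component of $\mathbf u$.

By compactness, there is $\vartheta>0$ such that $\langle\nabla\Psi,F\rangle\le-\vartheta$ at all points within distance $\vartheta$ of $K$ where $\Psi\ge-\vartheta$. So a solution whose distance to $K$ tends to zero eventually stays in $K_0:=\{\Psi\le-\vartheta\}$.

(1) Put $\tau_k:=\mu\log k$. By (13), (16) and (a),

$$
x_{k+1}=\Phi_{\tau_{k+1}-\tau_k}(x_k)+O(\chi_k/k).
$$

The map $\Phi_\tau$ is $e^{L|\tau|}$-Lipschitz, and $\mu L\le\nu/2$ by (11). Therefore, for $j\ge k$,

$$
\big|\Phi_{\tau_k-\tau_{j+1}}(x_{j+1})-\Phi_{\tau_k-\tau_j}(x_j)\big|=O\big(\chi_k\,(k/j)^{\nu/2}/j\big).
$$

Summing over $j\ge k$ shows that $x(\tau):=\lim_j\Phi_{\tau-\tau_j}(x_j)$ exists, is an orbit of $\Phi$, and satisfies

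$$
|x_k-x(\tau_k)|=O(\chi_k).\tag{18}
$$

Its distance to $K$ tends to zero, so it is eventually a trajectory of $F$ in $K$.

Write $\Delta H_k:=H_{k+1}-H_k$. By (7),

$$
k^2\,\mathbf u(\Delta H_k)=Q(u_k)+\tfrac{k^2}2(p^{\mathsf P}_k+p^{\mathsf D}_k)e_h+O(\chi_k).\tag{19}
$$

The $x$-component is $\mu F(x_k)-x_k+O(\chi_k)$, and the $c$-component tends to $-1$. We also have $c_k\to1$. These two limits give the lower bounds on $\|\Delta H_k\|$ and $\|H_k\|$. The upper bounds follow from Lemma 5 and (6). Shifting the index by $k_0$ changes $\tau_k$ by $O(1/k)$, so (14) follows.

(2) Let $x^\star$ be a trajectory, and take $k_0$ so large that $x^\star(\tau_{k_0})\in K_0$. For the orbit starting at $H[x]$, let $\mathcal S(x)$ be the value at $\tau_{k_0}$ of the orbit of $\Phi$ found in (1). The map $\mathcal S$ is a uniform limit of continuous maps on $\{\Psi<0\}$. By (18), $|\mathcal S(x)-x|\le C_3k_0^{-1/4}$, with $C_3$ independent of $k_0$.

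For large $k_0$, the closed ball of radius $C_3k_0^{-1/4}$ about $x^\star(\tau_{k_0})$ lies in $\{\Psi<0\}$. The map $x\mapsto x^\star(\tau_{k_0})+x-\mathcal S(x)$ sends this ball into itself. Brouwer's theorem gives $x$ with $\mathcal S(x)=x^\star(\tau_{k_0})$, as required.

(3) Let $H[x]$ be the point found in (2). Since $\Gamma$ is invertible, some $B=O(1/k_0)$ supported on the paddings satisfies $\Pi_\iota B=-H[x]$. Replace $\bar Z$ by $\bar Z':=\bar Z+B$ in (5). For large $k_0$ the padding entries still exceed $1/2$ in modulus. Thus Theorem 1 still holds, and the update of regular points is unchanged.

At $H=-\bar Z'$ we have $E(H)=0$, because $\Pi_{\mathcal M}\bar Z'=\Pi_+(\bar Z')$. Also $\Pi_\iota\bar Z=0$. Hence (8) gives $T(0)=\bar Z'+H[x]$, and (2) applies. ∎

### 5.3 Discussion: Chaos in a Nonexpansive Iteration

Theorem 2 is consistent with nonexpansiveness. Two trajectories of $F$ separate by at most a factor $k^{\mu L}$, while both ADMM orbits shrink by the factor $1/k$. The complexity lies in the direction of approach. By (14), the map $B\mapsto\mathcal DB/\mathbf u_c(B)$ sends the accumulation set of $(Z^{(k)}-\bar Z)/\|Z^{(k)}-\bar Z\|$ onto the accumulation set of the trajectory $x$.

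## 6 Angles Between Consecutive Steps

A *downward crossing* of a trajectory $x$ is a time interval on which $g(x(\tau))$ falls from $\gamma$ to $-\gamma$ with derivative at most $-\gamma$.

**Theorem 3 (Prescribed spikes).** *There is $\angle_*>0$ such that, for every $Z^{(0)}\in\mathcal O$ and its trajectory $x$:*

1. *$\angle_k\asymp1/k$ along the indices with $|g(x(\mu\log k))|\ge\gamma$.*
2. *Every sufficiently late downward crossing contains a time $\mu\log k$ with $\angle_k\ge\angle_*$.*

We call an index with $\angle_k\ge\angle_*$ a *spike*. We locate the pushes in §6.1 and prove the two parts in §6.2 and §6.3.

We keep the indexing of §5.1 and put $g_k:=g(x(\tau_k))$. Shifting the index changes $g_k$ by $O(1/k)$. So it suffices to prove (1) when $|g_k|\ge3\gamma/4$, and to find the spike in (2) where $|g_k|\le3\gamma/4$.

### 6.1 Contact with the Walls

By Lemma 2, (12), (18) and $h_k=k\ell_k+o(1)$,

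$$
k^2f_k=\epsilon\,g_\beta(x(\tau_k))-(1+\epsilon)\,k\ell_k+o(1),\qquad f_{k+1}-f_k=O(k^{-3}).\tag{20}
$$

The second estimate holds because the derivative of $f$ is $O(1/k)$ between $H_k$ and $H_{k+1}$.

Let $\Theta:=(16/\gamma)^{1/\epsilon}$. By (11), $g(x(\tau))$ varies by at most $\gamma/8$ on any interval $[\mu\log(k/\Theta),\mu\log k]$.

**Lemma 6 (Location of pushes).** *For each wall, as $k\to\infty$:*

1. *If $p_k>0$, then $g_k\le o(1)$.*
2. *If $g_k\le-\gamma/2$, then $p_j>0$ for some $j\in[k/\Theta,k)$.*

*Proof.* Put $\delta_k:=k\ell_k-g_k$, so $\delta_k\le3+o(1)$. We have $g_{k+1}-g_k=\frac{\epsilon\beta}k\dot g(x(\tau_k))+O(k^{-2})$. Combining this with (15) and (20) gives

$$
\delta_{k+1}=(1-\epsilon/k)\,\delta_k+kp_k+o(1/k).
$$

Since $p_k\ge0$, it follows that $\liminf\delta_k\ge0$. If $p_k>0$, then $k\ell_k=O(1/k)$ by (b), which proves (1).

If there is no push in $[k/\Theta,k)$, then $\delta_k\le3\Theta^{-\epsilon}+o(1)=3\gamma/16+o(1)$. Together with $g_k\le-\gamma/2$, this contradicts $k\ell_k\ge-5C_1/k$. ∎

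**Lemma 7 (Steady pushes).** *If $|g_k|\ge3\gamma/4$, then $p_{k+1}-p_k$ and $p_k-p_{k-1}$ are $O(k^{-3})$.*

*Proof.* If $g_k\ge3\gamma/4$, the three pushes vanish by Lemma 6(1). Suppose $g_k\le-3\gamma/4$, and consider the range $k/\Theta^2-2\le j\le k+3$. There $g_j\le-\gamma/2+o(1)$, so (20) and (b) give $\varphi_j:=-f_j\asymp k^{-2}$. Equation (15) becomes

$$
\ell_{j+1}=\ell_j-\min\{\varphi_{j-1},\ \ell_{j-1}/2\}+O(k^{-3}).\tag{21}
$$

By (17) and (20), $\ell_{j+1}-f_{j+1}\ge\frac12(\ell_j-f_j)-O(j^{-3})$ for all $j>k_0$. Hence $\ell_j\ge-\varphi_j-O(k^{-3})$ in our range.

Call $j$ *low* if $\ell_j<2\varphi_j$, which is equivalent to $p_{j+1}>0$. Lemma 6(2), applied at $\lceil k/\Theta\rceil$, gives a low index $j_0$ with $k/\Theta^2-1\le j_0\le k/\Theta$. If $j$ is low, two applications of (21) give

$$
\ell_{j+2}\le\big(\ell_j+\tfrac12\varphi_j\big)-\tfrac12\ell_j+O(k^{-3})\le\tfrac32\varphi_j+O(k^{-3}),
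$$

so $j+2$ is low. If $j_0+1$ is not low, then $\ell_{j_0+3}=\ell_{j_0+2}-\varphi_{j_0+1}+O(k^{-3})$, so $j_0+3$ is low. In either case, every $j\ge j_0+2$ in our range is low.

From then on, $\ell_{j+1}=\ell_j-\frac12\ell_{j-1}+O(k^{-3})$. The characteristic roots $(1\pm\mathrm i)/2$ lie inside the unit disc, and $k-j_0\asymp k$. Hence $\ell_j=O(k^{-3})$ for $k-2\le j\le k$. Now use $p_{j+1}=\varphi_j-\ell_j/2$ and (20). ∎

### 6.2 Proof of Theorem 3(1)

(i) *Upper bound.* Write (6) as $H_{k+1}=\Pi_\iota H_k+B_k$. Then

$$
\Delta H_k=B_k-(\mathrm{Id}-\Pi_\iota)B_{k-1}.
$$

By Lemma 7 and the analyticity of $\mathcal G$, both $B_{k+1}-B_k$ and $B_k-B_{k-1}$ are $O(k^{-3})$. Therefore

$$
\Delta H_{k+1}-\Delta H_k=O(k^{-3}),\qquad(\mathrm{Id}-\Pi_\iota)\Delta H_k=O(k^{-3}).\tag{22}
$$

Since $\|\Delta H_k\|\asymp k^{-2}$, the angle is $O(1/k)$.

(ii) *Lower bound.* By (7), $\mathbf u_\zeta(\Delta H_k)=\frac12(f^{\mathsf P}_\zeta+f^{\mathsf D}_\zeta)(H_k)$. We expand this analytic function between $H_k$ and $H_{k+1}$. By (c) and (22), replacing $H_k$ and $\Delta H_k$ by their projections under $\Pi_\iota$ costs $O(k^{-4})$. Using (4) and $w_k\to0$, we obtain

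$$
\mathbf u_\zeta(\Delta H_{k+1})-\mathbf u_\zeta(\Delta H_k)
=k^{-1}DQ_\zeta(u_k)\,\mathbf u(\Delta H_k)+o(k^{-3})
=k^{-3}\big(DQ_\zeta(u_k)Q(u_k)+o(1)\big).
$$

The last equality uses (19) and the fact that $DQ_\zeta(u)e_h=0$ at $u_0=0$.

On $\{\mathbf d=0\}$, we have $Q_\zeta=(\mathrm i\epsilon-1)\zeta$. Differentiating along the tangent field $u+Q(u)$ gives $DQ_\zeta(u)(u+Q(u))=\mathrm i\epsilon Q_\zeta$. Homogeneity gives $DQ_\zeta(u)u=2Q_\zeta$. Hence

$$
\frac{\mathbf u_\zeta(\Delta H_{k+1})}{\mathbf u_\zeta(\Delta H_k)}=1+\frac{\mathrm i\epsilon-2+o(1)}k .
$$

So the argument of $\mathbf u_\zeta$ advances by $(\epsilon+o(1))/k$. On the normalized steps, $|\mathbf u_\zeta|$ is bounded below, and $\mathbf u_\zeta/|\mathbf u_\zeta|$ is therefore Lipschitz. The angle is thus at least a constant times $1/k$. ∎

### 6.3 Proof of Theorem 3(2)

We use the first wall. Apply Lemma 6(2) at the first index of the crossing where $g_j\le-\gamma/2$. The corresponding window lies inside the crossing, since $g$ varies by at most $\gamma/8$ on it. So the crossing has a first index $k$ with $p_k>0$. By Lemma 6(1), $-\gamma/2<g_k\le o(1)$. In particular, $k-1$ belongs to the crossing, and $p_{k-1}=0$.

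On the crossing $\dot g\le-\gamma$, so $g_\beta(x(\tau_{k-1}))\le-\beta\gamma+o(1)$. Also $\ell_{k-1}=O(k^{-2})$ by (b) and (15). Thus (20) gives

$$
k^2(\ell_k-\ell_{k-1})\le-\mu\gamma+o(1).
$$

Let $M:=\lceil22C_1/(\mu\gamma)\rceil$. By (b), $k^2(\ell_{k+M}-\ell_k)\ge-11C_1$. Hence some $j\in[k,k+M)$ satisfies

$$
k^2(\ell_{j+1}-\ell_j)\ge-\mu\gamma/2 .
$$

By (19), $k^2\mathbf u_c(\Delta H_l)=-1+o(1)$ for $|l-k|\le M$. So the scale-invariant function $B\mapsto\xi_h(B)/\mathbf u_c(B)$ changes by at least $\mu\gamma/2-o(1)$ between $\Delta H_{k-1}$ and $\Delta H_j$. It is Lipschitz on the normalized steps, with a constant depending only on the SDP. One of the at most $M$ intervening angles therefore exceeds a positive constant $\angle_*$. ∎

## 7 Examples

### 7.1 Example I: The Lorenz Attractor

Take

$$
F(x)=\big(10(x_2-x_1),\ 28x_1-x_2-x_1x_3,\ x_1x_2-\tfrac83x_3\big),\qquad g\equiv1,\qquad\gamma=1 .
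$$

The derivative of $x_1^2+x_2^2+(x_3-38)^2$ along $F$ is $-20x_1^2-2x_2^2-\frac{16}3x_3(x_3-38)$. So a large ball is a trapping region. Here $N=21$. Tucker [21] proved that this flow has a strange attractor, which is the accumulation set of a single trajectory. Theorems 2 and 3 give the following.

**Corollary 1 (Lorenz dynamics).** *There is an SDP with two blocks of order $22$ and $90$ scalar blocks on which ADMM, started from zero, converges with $\angle_k\asymp1/k$, while the accumulation set of $k\,\mathcal D(Z^{(k)}-\bar Z)$ is the Lorenz attractor.*

### 7.2 Example II: Spikes That Never Stop

On $\mathbb R^2$, take

$$
F(x)=(1-|x|^2)x+(-x_2,x_1),\qquad\Psi=(|x|^2-1)^2-\tfrac14,\qquad g=x_1,\qquad\gamma=\tfrac12 .\tag{23}
$$

**Corollary 2 (Recurrent spikes).** *For every initial point in $\mathcal O$, the number of spikes among the first $k$ iterations is $\asymp\log k$.*

*Proof.* Every trajectory approaches the unit circle and has angular speed $1$. So each late period contains a downward crossing, and Theorem 3(2) gives the lower bound. Firm nonexpansiveness gives $\|\Delta Z^{(j+1)}\|\le\|\Delta Z^{(j)}\|\cos\angle_j$. Since $\|\Delta Z^{(k)}\|\asymp k^{-2}$, only $O(\log k)$ of the first $k$ angles can reach $\angle_*$. ∎

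The upper bound applies to any ADMM orbit whose step lengths are bounded below by a power of $1/k$. Among such orbits, this example has the largest possible order of spike count.

### 7.3 Example III: Arbitrary Spike Patterns

**Corollary 3 (Every binary sequence occurs).** *There are one SDP and a number $\rho>1$ with the following property. For every $\mathcal J\subset\mathbb N$, there is an ADMM orbit such that, for all large $j$, the window $\rho^j\le k<\rho^{j+1}$ contains a spike if and only if $j\in\mathcal J$.*

*Proof.* We use Smale's horseshoe [18]. It provides a compactly supported diffeomorphism of the plane, smoothly isotopic to the identity through such maps, and disjoint compact sets $N_0,N_1$. For every $\mathcal J$, each sufficiently $C^1$-close map has an orbit whose $j$th point lies in $N_1$ for $j\in\mathcal J$ and in $N_0$ otherwise.

Write this diffeomorphism as the period map of a smooth $2\pi$-periodic equation $\dot y=F_2(\tau,y)$ with $F_2=0$ for $0\le\tau\le\pi$. Choose a smooth $2\pi$-periodic function $g(\tau,y)$ that equals $1$ when $\tau\in[\pi,2\pi]$ or $y\in N_0$. For $y\in N_1$, let it fall linearly from $\frac34$ to $-\frac34$ on $1\le\tau\le2$.

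Regard $\tau$ as the angle of a point $x$ on the unit circle. On the product of that circle with a large disc, approximate $F_2$ and $g$ in $C^1$ by polynomials in $(x,y)$. Then subtract $\delta|y|^{2l}y$ from $F_2$, where $l\ge1$, $2l\ge\deg F_2$, and $\delta>0$ is small. Together with (23), this defines a polynomial field on $\mathbb R^4$. The derivative of $|x|^{2l}+|y|^2$ along it tends to $-\infty$ at infinity, so large sublevel sets satisfy Assumption 1.

Take $\gamma=\frac12$. If the approximations are close enough, then for each $\mathcal J$ some trajectory has a downward crossing inside $(2\pi j,2\pi(j+1))$ when $j\in\mathcal J$, and has $g\ge\gamma$ throughout that period otherwise. Apply Theorems 2(2) and 3, with $\rho=e^{2\pi/\mu}$. ∎

## 8 Future Directions

**Small and structured instances.** Our construction is not economical. It would be interesting to find the smallest SDP with chaotic limit dynamics, and to decide whether such dynamics occurs for moment relaxations.

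**Spike height.** The spikes observed in [12] are often close to a right angle. We do not know how large the spikes can be if they recur forever along a slowly converging orbit.

**Other splitting methods.** Section 4 uses only the saddle system (4). It may apply to any method for which an analogue of Lemma 2 can be proved.

## 9 Conclusion

The second-order limit dynamics of ADMM contains every polynomial flow with a compact trapping region, and the exact iterates follow that flow from an open set of initial points. Slater's conditions and the existence of a strictly complementary solution do not prevent this. In particular, nearly parallel steps do not imply a limiting direction, and the spikes between them need not end or become periodic.

## References

[1] G. P. Andrade, R. Frongillo, G. Piliouras. Learning in matrix games can be arbitrarily complex. *COLT*, 2021. arXiv:2103.03405.

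[2] H. Bateman. On dissipative systems and related variational principles. *Phys. Rev.* 38, 1931.

[3] H. H. Bauschke, P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[4] M. Benaïm, M. W. Hirsch. Asymptotic pseudotrajectories and chain recurrent flows, with applications. *J. Dynam. Differential Equations* 8, 1996.

[5] J. Bolte, E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.* 195, 2022.

[6] H. Crauel, T. Damm, A. Ilchmann. Stabilization of linear systems by rotation. *J. Differential Equations* 234, 2007.

[7] L. Ding, H. Lu, J. Yang. On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054, 2026.

[8] L. Ding, J. Yang. A triangular log-det PDHG for semidefinite programming: complementarity selection and global linear convergence. arXiv:2611.03638, 2026.

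[9] D. Han, D. Sun, L. Zhang. Linear rate convergence of the alternating direction method of multipliers for convex composite programming. *Math. Oper. Res.* 43, 2018.

[10] X. Jiang. Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming. arXiv:2607.08035, 2026.

[11] S. Kang, X. Jiang, H. Yang. Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity. *Math. Program.*, 2026. arXiv:2503.20142.

[12] S. Kang, H. Yang. Local second-order limit dynamics of the alternating direction method of multipliers for semidefinite programming. arXiv:2602.20103, 2026.

[13] S. Kang, H. Yang. Afterimage slow regions in first-order methods for linear conic programming. arXiv:2609.09449, 2026.

[14] E. H. Kerner. Universal formats for nonlinear ordinary differential systems. *J. Math. Phys.* 22, 1981.

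[15] K. Kurdyka, T. Mostowski, A. Parusiński. Proof of the gradient conjecture of R. Thom. *Ann. of Math.* 152, 2000.

[16] B. R. Noack, K. Afanasiev, M. Morzyński, G. Tadmor, F. Thiele. A hierarchy of low-dimensional models for the transient and post-transient cylinder wake. *J. Fluid Mech.* 497, 2003.

[17] C. Poon, J. Liang. Trajectory of alternating direction method of multipliers and adaptive acceleration. *NeurIPS*, 2019.

[18] S. Smale. Differentiable dynamical systems. *Bull. Amer. Math. Soc.* 73, 1967.

[19] S. Smale. On the differential equations of species in competition. *J. Math. Biol.* 3, 1976.

[20] T. Tao. On the universality of the incompressible Euler equation on compact manifolds. *Discrete Contin. Dyn. Syst.* 38, 2018.

[21] W. Tucker. A rigorous ODE solver and Smale's 14th problem. *Found. Comput. Math.* 2, 2002.

[22] Z. Wen, D. Goldfarb, W. Yin. Alternating direction augmented Lagrangian methods for semidefinite programming. *Math. Program. Comput.* 2, 2010.
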